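\documentclass[pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{The limits of prediction by small linear recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimized one-node linear networks have been observed to come within $1\%$ of the Wiener bound on predictive capacity, and to match random networks five times their size. We ask how far these observations extend. For every scalar input with $K$ autocorrelation modes, optimized two-node networks attain at least $1/(13K)$ of the Wiener bound. This order is optimal, and one real node can attain an arbitrarily small fraction already at $K=2$. When the autocorrelation is a positive mixture of $K$ decaying exponentials, the worst-case fraction attained by $N\le K$ optimized nodes is exactly $N/K$. For positive mixtures with a given bound on the correlation time, we find the minimax input-independent reservoir. Relative to that reservoir, optimizing the recurrent weights reduces the worst-case number of nodes by a factor that tends to exactly two as the tolerated loss tends to zero.
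\end{abstract}

\maketitle

A forecaster with little memory has to choose what to keep. In a linear recurrent network, the recurrent weights make that choice. Reservoir computing leaves these weights fixed and trains only a readout \cite{jaeger}, so it is worth knowing what could be gained by choosing them well.

Ref.~\cite{marzen} introduced predictive capacity to measure this gain, and bounded it by the performance of Wiener filters. On the inputs studied there, a single optimized node typically reached more than $99\%$ of the bound, while random reservoirs needed about five nodes to do as well. Two questions follow. How much of the Wiener bound is a small optimized network \emph{guaranteed} to reach? And how much of the factor of five comes from fitting the input, as opposed to avoiding a poorly chosen reservoir?

Ref.~\cite{gonon} bounded the forecasting capacity of any $N$-node network from above by $N$ times the peak of the input spectrum. Ref.~\cite{topology} found numerically that optimized linear reservoirs need fewer nodes than unoptimized ones. Refs.~\cite{cao,song} used rational approximation and Hankel singular values to count the states needed for power-law memory. Two older ideas are also close to ours. Fixed poles for a filter bank are classically chosen by minimizing a Blaschke product \cite{obf}, a problem that Zolotarev solved for an interval \cite{akhiezer,bt}. And in the rational approximation of Markov functions, freeing the poles squares the error \cite{gonchar,bbl}.

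Here we seek guarantees on the fraction of the Wiener bound attained, uniform over the inputs in a class, together with inputs that show the guarantees to be tight. We know of no earlier guarantees of this kind. We have three main findings. First, two optimized nodes capture at least $1/(13K)$ of the bound on any input with $K$ modes, although one real node may capture almost nothing. Second, for positive mixtures of $K$ exponentials, the guarantee for $N\le K$ nodes is exactly $N/K$. Third, for positive mixtures with bounded correlation time, the worst-case saving from optimization, measured against the best fixed reservoir, is asymptotically a factor of two.

\section{Model}

The input $s(n)$ is a real, zero-mean, stationary process with autocorrelation $R(t)$, normalized by $R(0)=1$. Its power spectrum is $S(z)=\sum_t R(t)z^t$ for $|z|=1$. We exclude white noise. As in Ref.~\cite{marzen}, the network state obeys
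\begin{equation}
x(n+1)=Wx(n)+s(n)v,
\end{equation}
where $v\in\mathbb{R}^N$ and $W$ is a real matrix with spectral radius less than one. We do not require $W$ to be diagonalizable. The predictive capacity is
\begin{equation}
PC=\sum_{\tau=0}^{\infty}\big\langle \hat s(n+\tau)^2\big\rangle ,
\end{equation}
where $\hat s(n+\tau)$ is the least-squares linear estimate of $s(n+\tau)$ from $x(n)$. Estimating from the entire past $s(n-1),s(n-2),\ldots$ instead gives the Wiener bound $PC_\infty$. We write $PC_N$ for the supremum of $PC$ over $N$-node networks, and call $1-PC/PC_\infty$ the \emph{loss} of a network.

An input has \emph{$K$ modes} if $\sum_{t\ge0}R(t)z^t$ is a rational function of degree at most $K$ with no poles in $|z|\le1$. This holds when
\begin{equation}
R(t)=\sum_{j=1}^{K}A_j\lambda_j^{t}\qquad(t\ge1),\qquad |\lambda_j|<1,
\end{equation}
with $A_j$ and $\lambda_j$ possibly complex. It also holds for the output of any irreducible, aperiodic hidden Markov model with $K+1$ states.

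An input is \emph{relaxational} if
\begin{equation}
R(t)=\int_{[0,\rho]}\lambda^{|t|}\,dA(\lambda)
\label{eq:relax}
\end{equation}
for some $\rho<1$ and some probability measure $A$. An atom at $\lambda=0$ represents white observation noise. If $A$ consists of that atom and at most $K$ others, the input has $K$ modes. We write $\cR_\rho$ for the class of all inputs of the form of Eq.~\ref{eq:relax}, with any number of modes. Both inputs in Fig.~1 of Ref.~\cite{marzen} lie in $\cR_\rho$ with $\rho=e^{-0.1}$.

\section{Results}

All derivations not given here are in the appendices. We begin with two inputs on which small networks do badly.

The first is a hidden clock with four states. At each step it advances with probability $r$, and otherwise jumps to a uniformly random state. In state $j$ it emits $\sqrt{2\eta}\cos(\pi j/2)\pm\sqrt{1-\eta}$, with an independent fair sign. Then $R(t)=\eta r^t\cos(\pi t/2)$ for $t\ge1$, so there are two modes, and
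\begin{equation}
\limsup_{\eta\to0}\frac{PC_1}{PC_\infty}\le\frac{(1-r^2)(1+r^2)^2}{2r^2}.
\label{eq:clock}
\end{equation}
The right side vanishes as $r\to1$. One real node therefore comes with no guarantee at all.

The second input is $s(n)=\lambda s(n-K)+\text{white noise}$, with $0<\lambda<1$, which has $K$ modes. Every Wiener forecast is a multiple of one of the orthonormal variables $s(n-1),\ldots,s(n-K)$, and each of these contributes $\lambda^2/(1-\lambda^2)$ to $PC_\infty$. Their projections onto an $N$-dimensional space have total variance at most $N$. Hence $PC_N\le(N/K)PC_\infty$, and no general guarantee can exceed $N/K$.

The truth could be much worse than $N/K$. Some linear feature of the past always carries $1/K$ of the Wiener bound, but updating that feature may take all $K$ nodes. A small network sees only a few exponential averages of the input, and these can be dominated by parts of the spectrum that have high power and little predictive value. Our first result is that a single damped oscillator nevertheless comes within a constant of $1/K$. \emph{For every input with $K$ modes,}
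\begin{equation}
PC_2\ \ge\ \frac{PC_\infty}{13K}.
\label{eq:two}
\end{equation}
Nothing is assumed about the correlation times, the signs of the $A_j$, or zeros of the spectrum. By the second example, the best possible guarantee for two nodes lies between $1/(13K)$ and $2/K$.

For larger networks we obtain the order $N/K$ at a logarithmic price. \emph{For every input with $K$ modes and finite dynamic range $\Delta=\max S/\min S$, and every $n\ge1$,}
\begin{equation}
PC_{2n}\ \ge\ \frac{PC_\infty}{24\,\lceil K/n\rceil\,(1+\log\Delta)^2}.
\label{eq:many}
\end{equation}

For relaxational inputs the answer is exact. \emph{For $1\le N\le K$,}
\begin{equation}
\inf\frac{PC_N}{PC_\infty}=\frac NK ,
\label{eq:NK}
\end{equation}
\emph{where the infimum is over relaxational inputs with $K$ modes.} It is approached by weak signals with $K$ widely separated timescales. Even for two exponentials in white noise, then, one optimized node is guaranteed $50\%$ of the Wiener bound and no more.

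These hard inputs need very long correlation times, so we now bound the correlation time and allow any number of modes. Fix $0<\rho<1$. The worst-case losses of the best fixed reservoir and of a network optimized for each input are
\begin{equation}
L^{\rm fix}_N=\inf_{W,v}\ \sup_{\cR_\rho}\Big(1-\frac{PC}{PC_\infty}\Big),
\qquad
L^{\rm opt}_N=\sup_{\cR_\rho}\Big(1-\frac{PC_N}{PC_\infty}\Big).
\end{equation}
In both cases the network has $N$ nodes and the readout is fitted to the input. Let
\begin{equation}
k=\frac{1-\rho}{1+\rho},\qquad \omega=\mathbf{K}\big(\sqrt{1-k^2}\big),\qquad \omega'=\mathbf{K}(k),\qquad \gamma=\frac{2\pi\omega'}{\omega},
\end{equation}
where $\mathbf{K}$ is the complete elliptic integral of the first kind, and let
\begin{equation}
Z_N=\min_{|d_j|<1}\ \max_{0\le\lambda\le\rho}\ \prod_{j=1}^N\Big|\frac{\lambda-d_j}{1-\bar d_j\lambda}\Big|^2 .
\label{eq:Z}
\end{equation}
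The substitution $\lambda\mapsto(1-\lambda)/(1+\lambda)$ identifies $Z_N$ with the Zolotarev number of the intervals $[-1,-k]$ and $[k,1]$. We use the following known facts; see Ref.~\cite{akhiezer} and Sec.~3 of Ref.~\cite{bt}. The minimum in Eq.~\ref{eq:Z} is attained at distinct real $d_j\in(0,\rho)$, and
\begin{equation}
e^{-\gamma N}\le Z_N\le4e^{-\gamma N},\qquad \gamma\ge\frac{\pi^2}{\log(4/k)}.
\label{eq:Zbounds}
\end{equation}

\emph{For every $N\ge1$,}
\begin{align}
L^{\rm fix}_N&=Z_N, \label{eq:fix}\\
e^{-2\gamma N}\ \le\ L^{\rm opt}_N&\le C_\rho N e^{-2\gamma N}, \label{eq:opt}
\end{align}
\emph{where $C_\rho$ depends only on $\rho$.} An optimal fixed reservoir is $W=\mathrm{diag}(d_1,\ldots,d_N)$, $v=(1,\ldots,1)^\top$, with the minimizers of Eq.~\ref{eq:Z}. At $\rho=e^{-0.1}$ we have $\gamma>2.25$. Three fixed nodes therefore exceed $99.5\%$ of the Wiener bound on every input in that class.

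Eqs.~\ref{eq:Zbounds}--\ref{eq:opt} give $L^{\rm fix}_{2N}\le4L^{\rm opt}_N$ for all $N$ and $\rho$. They also show that a worst-case loss of $\epsilon$ requires
\begin{equation}
N^{\rm fix}\sim\frac{\log(1/\epsilon)}{\gamma},\qquad N^{\rm opt}\sim\frac{\log(1/\epsilon)}{2\gamma}
\label{eq:factor}
\end{equation}
nodes as $\epsilon\to0$ at fixed $\rho$.

Finally, the lower bound in Eq.~\ref{eq:opt} is not due to exceptional inputs. \emph{If an input in $\cR_\rho$ has $dA(\lambda)\ge c\,d\lambda$ on $[0,\rho]$ for some $c>0$, then there is a $c'>0$, depending on the input, such that for all $N\ge1$}
\begin{equation}
1-\frac{PC_N}{PC_\infty}\ge c'N^{-6}e^{-2\gamma N}.
\label{eq:each}
\end{equation}
Each such input thus needs asymptotically $N^{\rm opt}$ nodes. On each of them, optimization saves at most a factor of $2+o(1)$ over the minimax fixed reservoir.

\section{Discussion}

The near-optimality of one node reported in Ref.~\cite{marzen} depends on the input. A short list of modes does not ensure it, as Eqs.~\ref{eq:clock} and \ref{eq:NK} show. For relaxational inputs, a moderate range of timescales does ensure that a few nodes suffice, and those nodes can be chosen before the input is seen.

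The factor of two is consistent with the factor of five, which compared an optimized node with random reservoirs on a particular input. On an input with few modes, or against a poorly chosen reservoir, optimization can save more. Ref.~\cite{marzen} asked whether the saving persists for richer inputs. Eqs.~\ref{eq:factor} and \ref{eq:each} show that, for a continuum of relaxation times and at high accuracy, all but a factor of two can be had without fitting the recurrent weights.

We have not removed the factor $(1+\log\Delta)^2$ from Eq.~\ref{eq:many} for all $n$, and we do not claim that the constant $13$ is optimal. All of our results concern noiseless linear networks with exactly fitted readouts. State noise and finite training data may change the comparison.

\appendix

\section{Predictive capacity in terms of Hankel operators}

We use standard facts about Hardy spaces and Hankel operators \cite{peller}. Let $dm$ be normalized arc length on the unit circle, $H^2\subset L^2(dm)$ the Hardy space, $H^2_-$ its orthogonal complement, and $P_-$ the projection onto $H^2_-$. The Hankel operator with symbol $\phi$ is $H_\phi f=P_-(\phi f)$ for $f\in H^2$. We write $\cP[\phi]$ for the harmonic extension of $\phi$ to the disc, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $k_d(z)=1/(1-\bar dz)$. All capacities are homogeneous of degree one in $S$, so we may drop the normalization $R(0)=1$ when convenient.

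Identify $s(n-1-j)$ with $z^j$ for $j\in\mathbb{Z}$. Covariances become inner products in $L^2(S\,dm)$, and $x(n)$ becomes $(I-zW)^{-1}v$. If $W$ has eigenvalues $\bar d_1,\ldots,\bar d_N$, the entries of this vector lie in
\begin{equation}
\cK_B=H^2\ominus BH^2=\Big\{\frac{p(z)}{\prod_j(1-\bar d_jz)}:\deg p<N\Big\},\qquad B(z)=\prod_{j=1}^N\frac{z-d_j}{1-\bar d_jz}.
\end{equation}
They span $\cK_B$ when $(W,v)$ is controllable. For any finite Blaschke product $B$, let $PC(B)$ be the predictive capacity of forecasts from $\cK_B$. Then $PC_N$ is the supremum of $PC(B)$ over products of degree $N$ whose zeros are symmetric under conjugation. Adding the conjugate zeros shows that
\begin{equation}
PC(B)\le PC_{2n}\quad\text{whenever }\deg B\le n .
\label{eq:real}
\end{equation}

Let $P_B$ be the unweighted projection onto $\cK_B$, and let $T$ and $T_B$ be the compressions of multiplication by $S$ to $H^2$ and to $\cK_B$. The future inputs are $z^{-1},z^{-2},\ldots$, so $PC(B)=\sum_i\|H_Sf_i\|^2$ for any basis $f_i$ of $\cK_B$ that is orthonormal in $L^2(S\,dm)$. Thus
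\begin{equation}
PC(B)=\|H_ST_B^{-1/2}\|_{\HS}^2,\qquad PC_\infty=\|H_ST^{-1/2}\|_{\HS}^2,
\label{eq:hankel}
\end{equation}
where the second formula assumes $\min S>0$. The matrix of $H_S$ is $(R(i+j+1))_{i,j\ge0}$, and the spectra of $T$ and $T_B$ lie in $[\min S,\max S]$. We draw three consequences.

\emph{Rank.} If $\min S>0$, then $PC_\infty-PC(B)=\|H_ST^{-1/2}(I-\Pi)\|_{\HS}^2$, where $\Pi$ projects onto $T^{1/2}\cK_B$. Writing $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, we get
\begin{equation}
PC_\infty-PC_N\ge\sigma_{N+1}(H_S)^2/\max S .
\label{eq:rank}
\end{equation}

\emph{Continuity.} On $\cR_\rho$ we have $k\le S\le1/k$ and $0\le R(t)\le\rho^{|t|}$. Weak convergence of the measures $A$ therefore gives uniform convergence of $S$ and Hilbert--Schmidt convergence of $H_S$. By Eq.~\ref{eq:hankel}, $PC_\infty$ converges and $PC(B)$ converges uniformly in $B$. So upper bounds on the loss over $\cR_\rho$ need only be proved for inputs with finitely many modes.

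\emph{Weak signals.} Suppose $R(0)=1$ and $H_S=\eta H$, where $H$ is a fixed nonzero Hankel matrix with exponentially decaying entries. As $\eta\to0$, $S\to1$ uniformly, and so
\begin{equation}
\frac{PC(B)}{PC_\infty}\ \longrightarrow\ \frac{\|HP_B\|_{\HS}^2}{\|H\|_{\HS}^2}\ \le\ \frac{\sum_{j\le\deg B}\sigma_j(H)^2}{\sum_j\sigma_j(H)^2},
\label{eq:weak}
\end{equation}
uniformly in $B$. For a nonzero finite positive measure $\mu$ on $[0,\rho]$, let
\begin{equation}
H^\mu=\int k_\lambda k_\lambda^\top\,d\mu(\lambda),\qquad k_\lambda=(1,\lambda,\lambda^2,\ldots)^\top .
\end{equation}
If $\mu$ consists of $K$ atoms in $(0,\rho]$ and $\eta$ is small, then $\eta H^\mu$ is the Hankel matrix of an input in $\cR_\rho$ with $K$ modes: take $dA=\eta\,d\mu/\lambda$ and put the remaining mass at $0$. Any other $\mu$ is a weak limit of such measures. Hence, for every $\mu$, the limit in Eq.~\ref{eq:weak} with $H=H^\mu$ is approached within $\cR_\rho$, uniformly in $B$.

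For the four-state clock, $H_{ab}=\mathrm{Re}\,(ir)^{a+b+1}$ and $\|H\|_{\HS}^2=\sum_{t\ \rm even}t\,r^{2t}=2r^4/(1-r^4)^2$. For real $d$, the $a$th entry of $Hk_d$ has modulus at most $r^{a+1}/|1-ird|\le r^{a+1}$, while $\|k_d\|\ge1$. So $\|HP_B\|_{\HS}^2\le r^2/(1-r^2)$ for one real node, and Eq.~\ref{eq:weak} gives Eq.~\ref{eq:clock}.

\section{Derivation of the lower bounds for general inputs}

Let the input have $K$ modes. By the Fej\'er--Riesz theorem, $S=|h|^2$ with
\begin{equation}
h(z)=\sum_{j\ge0}h_jz^j=h_0\prod_{j=1}^K\frac{1-\bar d_jz}{1-\bar\lambda_jz},\qquad h_0>0,\quad|d_j|\le1,\quad|\lambda_j|<1,
\label{eq:h}
\end{equation}
where some $d_j$ and $\lambda_j$ may be zero. The $h_j$ are the coefficients of the Wold decomposition, so
\begin{equation}
PC_\infty=\sum_{\tau\ge0}\sum_{j>\tau}|h_j|^2=\sum_jj|h_j|^2=\|H_{\bar h}\|_{\HS}^2 .
\label{eq:wold}
\end{equation}
For real Lipschitz functions on the circle, the Dirichlet form is given by Douglas's formula,
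\begin{equation}
\cE(\phi,\psi)=\sum_{j\in\mathbb{Z}}|j|\,\hat\phi_j\overline{\hat\psi_j}=\iint\frac{(\phi(x)-\phi(y))(\psi(x)-\psi(y))}{|x-y|^2}\,dm(x)\,dm(y).
\label{eq:douglas}
\end{equation}
In particular, $\cE(\phi,\psi)\ge0$ when $\phi$ and $\psi$ are both nondecreasing functions of $S$.

Suppose that $\min S>0$. Then $\cE(\phi,\log S)$ is the integral of $\phi$ against the radial derivative of $\log|h|^2$, which is $2\,\mathrm{Re}(zh'/h)$. Taking $\phi=S$ gives
\begin{equation}
2PC_\infty=\cE(S,\log S).
\label{eq:PCE}
\end{equation}
The radial derivative of $\log|1-\bar az|^2$ on the circle is one minus the Poisson kernel at $a$. Hence
\begin{equation}
\cE(\phi,\log S)=\sum_{j=1}^K\big(\cP[\phi](\lambda_j)-\cP[\phi](d_j)\big)\le K(\max\phi-\min\phi).
\label{eq:flux}
\end{equation}

We need two more tools. The first uses the standard conjugation $Jf=B\bar z\bar f$ on $L^2(dm)$ \cite{sarason}. It preserves $\cK_B$, exchanges $H^2_-$ with $BH^2$, and commutes with multiplication by real functions. So $T_B$ has an orthonormal eigenbasis with $Jf_i=f_i$ and eigenvalues $a_i>0$. For a real function $\phi$ and a real number $c$, the components of $(\phi-c)f_i$ in $H^2_-$ and $BH^2$ both have norm $\|H_\phi f_i\|$. Therefore $2\|H_\phi f_i\|^2\le\|(\phi-c)f_i\|^2$, with equality when $\phi=S$ and $c=a_i$. Eq.~\ref{eq:hankel} becomes
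\begin{equation}
PC(B)=\sum_i\int\frac{(S-a_i)^2}{2a_i}\,|f_i|^2\,dm .
\label{eq:var}
\end{equation}
If $F$ is real and $1$-Lipschitz, then $(S-a)^2/a\ge(\sqrt S-\sqrt a)^2\ge(F(\sqrt S)-F(\sqrt a))^2$, so
\begin{equation}
PC(B)\ge\|H_{F(\sqrt S)}P_B\|_{\HS}^2 .
\label{eq:lip}
\end{equation}

For the second tool, note that $\cK_{B_1B_2}=\cK_{B_1}\oplus B_1\cK_{B_2}$ and $\|H_\phi(B_1f)\|=\|P_-(B_1H_\phi f)\|\le\|H_\phi f\|$. If $Q=B_1\cdots B_l$ and $Q\phi$ is bounded and analytic in the disc, then $H_\phi$ vanishes on $QH^2$. It follows that
\begin{equation}
\|H_\phi\|_{\HS}^2\le\sum_{i=1}^l\|H_\phi P_{B_i}\|_{\HS}^2 .
\label{eq:split}
\end{equation}

\subsection{Proof of Eq.~\ref{eq:two}}

Put $u=\cP[S]$ and $V=\cP[S^2]-u^2$. When $B$ has the single zero $z$, the function $|f_1|^2$ is the Poisson kernel at $z$, and Eq.~\ref{eq:var} reads $PC(B)=V(z)/(2u(z))$. By Eq.~\ref{eq:real}, it suffices to prove
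\begin{equation}
2PC_\infty\le13K\sup_{|z|<1}\frac{V(z)}{u(z)}.
\label{eq:goal}
\end{equation}
We may assume $\min S>0$. Indeed, replacing $S$ by $S+\eta$ keeps $K$ modes and does not increase $V/u$. As $\eta\to0$, the outer factors converge to $h$ locally uniformly in the disc, and Fatou's lemma applies to Eq.~\ref{eq:wold}. By homogeneity and Eq.~\ref{eq:PCE}, it is then enough to show that
\begin{equation}
V<u\ \text{ throughout the disc}\quad\Longrightarrow\quad\cE(S,\log S)\le13K .
\label{eq:scaled}
\end{equation}

The hypothesis controls the oscillation of $|h|$, and such control need not pass to $h$ itself \cite{dyakonov}. The difficulty comes from frequencies at which $S$ is very small. We separate them by writing
\begin{equation}
\log S=\log\max(S,4)-\ell,\qquad \ell=\max\{\log(4/S),0\}.
\label{eq:parts}
\end{equation}

\emph{Small values of $S$.} The harmonic function
\begin{equation}
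q=\cP[(S-4)(S-9)]=V-u+(u-6)^2
\end{equation}
is negative wherever $u=6$. Define $\Phi=\min(q,0)$ where $u\le6$, and $\Phi=q$ where $u\ge6$. Both formulas equal $q$ near the set $\{u=6\}$. So $\Phi$ is superharmonic in the disc and continuous on its closure. Its boundary values are $f(S)$, where $f(y)=0$ for $y\le4$ and $f(y)=(y-4)(y-9)$ for $y\ge4$. By the minimum principle,
\begin{equation}
\cP[f(S)]\le\Phi\le0\quad\text{on }\{u\le6\}.
\label{eq:barrier}
\end{equation}

Let $\Psi(y)=y-f(y)/5$ for $0\le y\le9$, and $\Psi(y)=9$ for $y\ge9$. This function is nondecreasing, takes values in $[0,9]$, and satisfies $\Psi(y)\ge y-f(y)/5$ for all $y\ge0$. Put $\phi=\Psi(S)-S$. Then $\phi=0$ where $S\le4$, and Eq.~\ref{eq:barrier} gives $\cP[\phi]\ge0$ on $\{u\le6\}$. At any point $\zeta$ of the circle with $S(\zeta)<4$, it follows that
\begin{equation}
\int\frac{\phi(x)}{|x-\zeta|^2}\,dm(x)=\lim_{r\uparrow1}\frac{\cP[\phi](r\zeta)}{1-r^2}\ge0 .
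\end{equation}
The functions $\phi$ and $\ell$ are Lipschitz and $\phi\ell=0$. So Eq.~\ref{eq:douglas} reduces to the absolutely convergent integral
\begin{equation}
\cE(\phi,-\ell)=2\iint\frac{\phi(x)\,\ell(\zeta)}{|x-\zeta|^2}\,dm(x)\,dm(\zeta)\ge0 .
\end{equation}
Using this, then $\cE(\Psi(S),\log\max(S,4))\ge0$, and then Eq.~\ref{eq:flux}, we find
\begin{equation}
\cE(S,-\ell)\le\cE(\Psi(S),-\ell)\le\cE(\Psi(S),\log S)\le9K .
\label{eq:low}
\end{equation}

\emph{Large values of $S$.} Let $g$ be the outer factor of $S+4$, which again has the form of Eq.~\ref{eq:h}. The function $2\log(y+4)-\log\max(y,4)$ is nondecreasing. Applying Eqs.~\ref{eq:wold} and \ref{eq:PCE} to $S+4$ gives
\begin{equation}
\cE(S,\log\max(S,4))\le2\,\cE(S+4,\log(S+4))=4\|H_{\bar g}\|_{\HS}^2 .
\label{eq:high}
\end{equation}
Put $U=u+4$ and $\chi=\log U-\cP[\log(S+4)]$. Then $\chi\ge0$ by Jensen's inequality, and $\chi=0$ on the circle. Let $\Gamma$ be the maximum of $U\chi$ over the closed disc. For $B$ with the single zero $z$,
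\begin{equation}
\|H_{\bar g}P_B\|_{\HS}^2=\cP[|g|^2](z)-|g(z)|^2=U(z)\big(1-e^{-\chi(z)}\big)\le\Gamma .
\end{equation}
The Blaschke product $Q$ with zeros $\lambda_1,\ldots,\lambda_K$ makes $Q\bar g$ analytic. Splitting it into single factors in Eq.~\ref{eq:split} gives $\|H_{\bar g}\|_{\HS}^2\le K\Gamma$.

It remains to show that $\Gamma\le1$. Let $z_0$ be an interior maximizer of $U\chi$, and set
\begin{equation}
U_0=U(z_0),\qquad Y=\frac{S+4}{U_0},\qquad c=\frac45+\frac{8\Gamma}{U_0},\qquad G=\cP\big[Y-1-\log Y-c(Y-1)^2\big].
\end{equation}
We claim that $G\le0$ on the boundary of the region $\{U>U_0/2\}$. At boundary points on the circle we have $Y\ge\frac12$. The ratio $(Y-1-\log Y)/(Y-1)^2$ is decreasing and equals $4\log2-2<\frac45$ at $Y=\frac12$, so the claim holds there. At the other boundary points $U=U_0/2$. There $\cP[(Y-1)^2]\ge\frac14$, while
\begin{equation}
\cP[Y-1-\log Y]=\log2-\tfrac12+\chi\le\frac15+\frac{2\Gamma}{U_0}=\frac c4 .
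\end{equation}
This proves the claim, and the maximum principle gives $G(z_0)\le0$. In other words, $\Gamma/U_0\le cV(z_0)/U_0^2$. Set $\xi=u(z_0)/U_0=1-4/U_0$. Since $V<u$, we obtain $\Gamma\le c\xi=\frac45\xi+2\xi(1-\xi)\Gamma$, and hence
\begin{equation}
\Gamma\le\frac{4\xi/5}{1-2\xi+2\xi^2}\le1 .
\end{equation}
The last step holds because $2\xi^2-\frac{14}5\xi+1$ has negative discriminant.

Eqs.~\ref{eq:parts}, \ref{eq:low} and \ref{eq:high} now give $\cE(S,\log S)\le9K+4K$. This proves Eq.~\ref{eq:scaled}, and with it Eqs.~\ref{eq:goal} and \ref{eq:two}.

\subsection{Proof of Eq.~\ref{eq:many}}

For $c>0$, let $\psi_c=S/(S+c)$. We can write $\psi_c=|p|^2/|p_c|^2$ with polynomials of degree at most $K$, where $p_c$ has no zeros in the closed disc. Then $Q=z^K\bar p_c/p_c$ is a Blaschke product of degree $K$, and $Q\psi_c$ is analytic. Split $Q$ into $\lceil K/n\rceil$ factors of degree at most $n$. The function $F(y)=\sqrt c\,y^2/(y^2+c)$ is $1$-Lipschitz, and $F(\sqrt S)=\sqrt c\,\psi_c$. So Eqs.~\ref{eq:split}, \ref{eq:lip} and \ref{eq:real} give
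\begin{equation}
\cE(\psi_c,\psi_c)=2\|H_{\psi_c}\|_{\HS}^2\le\frac2c\,\lceil K/n\rceil\,PC_{2n}.
\end{equation}
For any two values $a\ge b$ of $S$,
\begin{equation}
(a-b)\log\frac ab\le(1+\log\Delta)\frac{(a-b)^2}{a},\qquad
\int_a^{2a}\Big(\frac a{a+c}-\frac b{b+c}\Big)^2dc\ge\frac{(a-b)^2}{24a}.
\end{equation}
The first inequality follows from $y\le(1+y)(1-e^{-y})$ with $y=\log(a/b)$. The second follows from $c/(b+c)\ge\frac12$. Substituting both into Eqs.~\ref{eq:douglas} and \ref{eq:PCE},
\begin{equation}
2PC_\infty\le24(1+\log\Delta)\int_{\min S}^{2\max S}\cE(\psi_c,\psi_c)\,dc\le48(1+\log\Delta)\log(2\Delta)\,\lceil K/n\rceil\,PC_{2n},
\end{equation}
which implies Eq.~\ref{eq:many}.

\section{Derivation of the $N/K$ law and the best fixed reservoir}

The argument rests on the positivity of the Wiener filter of a relaxational input. This positivity is known \cite{inoue}, and we derive the form that we need. Let $A$ have masses $A_j>0$ at $0<\lambda_1<\cdots<\lambda_K\le\rho$, and mass $A_0\ge0$ at zero. Then
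\begin{equation}
S(z)=A_0+\sum_{j=1}^K\frac{A_j(1-\lambda_j^2)\,z}{(1-\lambda_jz)(z-\lambda_j)}.
\end{equation}
On the real axis, $S(0)\ge0$, and $S$ tends to $-\infty$ just below each $\lambda_j$ and to $+\infty$ just above it. The $d_j$ in Eq.~\ref{eq:h} therefore satisfy $0\le d_1<\lambda_1<d_2<\cdots<d_K<\lambda_K$. Partial fractions in $1/z$ give
\begin{equation}
\frac{h_0}{h(z)}=1-\sum_{j=1}^K\frac{b_jz}{1-d_jz},\qquad b_j=-\frac{\prod_i(d_j-\lambda_i)}{\prod_{i\ne j}(d_j-d_i)}>0 .
\label{eq:AR}
\end{equation}
Let $x_j(n)=\sum_{i\ge0}d_j^{\,i}s(n-1-i)$, which corresponds to $k_{d_j}$. Eq.~\ref{eq:AR} says that $s(n)$ is $b^\top x(n)$ plus an innovation. The Wiener forecast of $s(n+\tau)$ is thus
\begin{equation}
b^\top\big(\mathrm{diag}(d)+\mathbf 1b^\top\big)^\tau x(n)=\sum_jc_j(\tau)\,k_{d_j},\qquad c_j(\tau)\ge0 .
\end{equation}

For any Blaschke product $B$, the function $(1-\overline{B(d)}B)k_d$ lies in $\cK_B$. The network can therefore reproduce this forecast up to the error $B\sum_jc_j(\tau)\overline{B(d_j)}k_{d_j}$. The leading factor $B$ has modulus one on the circle, so it does not affect the norm in $L^2(S\,dm)$. The covariances $\langle x_ix_j\rangle$ are nonnegative because $R\ge0$. Finally, $PC_\infty-PC(B)$ is the sum over $\tau$ of the squared distances of the Wiener forecasts from $\cK_B$. Hence
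\begin{equation}
1-\frac{PC(B)}{PC_\infty}\le\sum_{i,j}M_{ij}\,|B(d_i)|\,|B(d_j)|,\qquad
M_{ij}=\frac{\langle x_ix_j\rangle}{PC_\infty}\sum_{\tau\ge0}c_i(\tau)c_j(\tau),
\label{eq:positive}
\end{equation}
where the $M_{ij}$ are nonnegative and sum to one.

To prove Eq.~\ref{eq:NK}, let $B$ vanish at the $N$ points $d_i$ with the largest row sums $\sum_jM_{ij}$. Since $|B|\le1$, the loss is at most $1-N/K$. (With $N$ or fewer modes, it is zero.) Conversely, take $\mu=\sum_{j=1}^K(1-\lambda_j^2)\delta_{\lambda_j}$ with $\lambda_j=1-\delta^j$. Then $H^\mu$ is a sum of $K$ rank-one orthogonal projections, whose ranges become mutually orthogonal as $\delta\to0$. Its $K$ nonzero singular values all tend to one, and Eq.~\ref{eq:weak} shows that the infimum is at most $N/K$.

To prove Eq.~\ref{eq:fix}, let $B$ be the minimizer in Eq.~\ref{eq:Z}. By Eq.~\ref{eq:positive} and continuity, its loss is at most $Z_N$ throughout $\cR_\rho$. Conversely, for any $B$ of degree $N$ and any $\lambda\in[0,\rho]$, take $\mu=\delta_\lambda$. The limit in Eq.~\ref{eq:weak} is $\|P_Bk_\lambda\|^2/\|k_\lambda\|^2=1-|B(\lambda)|^2$. So the worst-case loss is at least $\max_\lambda|B(\lambda)|^2\ge Z_N$.

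\section{Derivation of the bounds for optimized networks}

\subsection{The lower bound in Eq.~\ref{eq:opt}}

We construct a measure $\mu$ for which $H^\mu$ can be diagonalized exactly. Let $\alpha(\theta)$ be the Jacobi function $\mathrm{dn}\,\theta$ with modulus $\sqrt{1-k^2}$ \cite{akhiezer}. It is even, has period $2\omega$, and satisfies $\alpha(\theta+2i\omega')=-\alpha(\theta)$. Modulo $2\omega$ and $4i\omega'$, its only poles are simple ones at $\pm i\omega'$. It decreases from $1$ to $k$ on $[0,\omega]$, so $\lambda(\theta)=(1-\alpha(\theta))/(1+\alpha(\theta))$ increases from $0$ to $\rho$. Define
\begin{equation}
F(\theta)=\sum_{j\in\mathbb Z}\mathrm{sech}\,\frac{\pi(\theta-2j\omega)}{4\omega'},\qquad \Omega(\theta,\varphi)=F(\theta+\varphi)+F(\theta-\varphi).
\end{equation}
The function $F$ is even, has period $2\omega$, changes sign under $\theta\mapsto\theta+4i\omega'$, and has only simple poles, at $\theta\equiv2i\omega'$.

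Fix a real $\varphi$, and consider $(\alpha(\theta)+\alpha(\varphi))\,\Omega(\theta,\varphi)$ as a function of $\theta$. The first factor vanishes at the poles $\theta\equiv\pm\varphi+2i\omega'$ of the second. The product is therefore even, has period $2\omega$ and antiperiod $4i\omega'$, and has at most simple poles, at $\theta\equiv\pm i\omega'$. If such a function has zero residue at $i\omega'$, then it is entire and bounded, hence constant, hence zero. So any two such functions are proportional.

The product is also symmetric in $\theta,\varphi$ and positive on real arguments. In addition, $\alpha(\theta)+\alpha(\varphi)=\frac12(1+\alpha(\theta))(1+\alpha(\varphi))(1-\lambda(\theta)\lambda(\varphi))$. We conclude that
\begin{equation}
\Omega(\theta,\varphi)=\frac{w(\theta)w(\varphi)}{1-\lambda(\theta)\lambda(\varphi)}
\end{equation}
for a positive continuous function $w$ on $[0,\omega]$.

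Define $X:L^2[0,\omega]\to\ell^2$ by $Xf=\int_0^\omega f(\theta)w(\theta)k_{\lambda(\theta)}\,d\theta$. Then $X^*X$ has kernel $\Omega$, and $XX^*=H^\mu$, where $\mu$ is the image of $w^2d\theta$ under $\lambda$. For $j=0,1,2,\ldots$,
\begin{equation}
\int_0^\omega\Omega(\theta,\varphi)\cos\frac{j\pi\varphi}\omega\,d\varphi
=\int_{-\infty}^\infty\mathrm{sech}\,\frac{\pi(\theta-\varphi)}{4\omega'}\cos\frac{j\pi\varphi}\omega\,d\varphi
=4\omega'\,\mathrm{sech}(j\gamma)\cos\frac{j\pi\theta}\omega .
\end{equation}
These cosines are complete, so the nonzero singular values of $H^\mu$ are $4\omega'\,\mathrm{sech}(j\gamma)$, $j\ge0$. By Eq.~\ref{eq:weak} and the inequality $\cosh((j+N)\gamma)\le e^{\gamma N}\cosh(j\gamma)$,
\begin{equation}
L_N^{\rm opt}\ge\frac{\sum_{j\ge N}\mathrm{sech}^2(j\gamma)}{\sum_{j\ge0}\mathrm{sech}^2(j\gamma)}\ge e^{-2\gamma N}.
\end{equation}

\subsection{Proof of Eq.~\ref{eq:each}}

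Let $D$ be multiplication by the indicator of $[\delta\omega,(1-\delta)\omega]$, where $\delta=1/(8N+4)$. The input has $H_S=\int k_\lambda k_\lambda^\top\,\lambda\,dA(\lambda)$. The zeros of $\alpha'$ in $[0,\omega]$ are simple and lie at the endpoints, so $\lambda(\theta)\lambda'(\theta)$ is at least a positive multiple of $\theta^3(\omega-\theta)$. Since $dA\ge c\,d\lambda$, we get $H_S\succeq c_1N^{-3}XDX^*$, with $c_1>0$ independent of $N$.

Let $E$ project onto the first $N+1$ cosines. A function $f$ in their span satisfies $|f|^2\le(2N+1)\|f\|^2/\omega$ pointwise, so $EDE\succeq E/2$. Hence $DED$ has $N+1$ eigenvalues that are at least $\frac12$. The operator $XDX^*$ has the same nonzero eigenvalues as $DX^*XD$, and $DX^*XD\succeq4\omega'\,\mathrm{sech}(N\gamma)\,DED$. Therefore
\begin{equation}
\sigma_{N+1}(H_S)\ge2c_1\omega'N^{-3}e^{-\gamma N},
\end{equation}
and Eq.~\ref{eq:rank} gives Eq.~\ref{eq:each}.

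\subsection{The upper bound in Eq.~\ref{eq:opt}}

We apply rational Gauss quadrature, as in Refs.~\cite{gonchar,bbl}, to the autoregressive coefficients. By continuity we may assume that there are $K<\infty$ modes, and by Eq.~\ref{eq:positive} that $K>N$. Enlarging $C_\rho$ to cover finitely many $N$, we may also assume $Z_N\le(1-\rho)/2$. Below, $C$ denotes constants that depend only on $\rho$.

Let $\beta=\sum_jb_j\delta_{d_j}$, with $b_j$ and $d_j$ from Eq.~\ref{eq:AR}. Let $B$ be the minimizer in Eq.~\ref{eq:Z}, and let $q$ be its denominator. The $N$-point Gauss rule for $d\beta/q^2$ yields a positive measure $\beta'$ on $N$ points of $[0,\rho]$ that agrees with $\beta$ on every $p/q^2$ with $\deg p<2N$. Let $a_j$ and $a_j'$ be the $j$th moments of $\beta$ and $\beta'$, and put $e_j=a_j-a_j'$.

For $|z|=1$, the function $y\mapsto(1-B(y)^2/B(1/z)^2)/(1-yz)$ has the form $p/q^2$ with $\deg p<2N$. Hence
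\begin{equation}
\Big|\sum_je_jz^j\Big|=\Big|\int\frac{B(y)^2}{B(1/z)^2}\,\frac{d(\beta-\beta')(y)}{1-yz}\Big|\le\frac{Z_N(a_0+a_0')}{1-\rho}.
\end{equation}
In particular $|a_0-a_0'|\le(a_0+a_0')/2$, so $a_0'\le3a_0$. Thus $\sum_je_j^2\le Ca_0^2e^{-2\gamma N}$ and $|e_j|\le4a_0\rho^j$. Using the first estimate for $j\le CN$ and the second for larger $j$,
\begin{equation}
\sum_j(j+1)e_j^2\le CNe^{-2\gamma N}a_0^2 .
\label{eq:quad}
\end{equation}

Put $y_i=\sum_{j\ge0}a_{i+j}s(n-1-j)$, and let $\hat s_\tau$ be the Wiener forecast of $s(n+\tau)$. Projecting the autoregression of Eq.~\ref{eq:AR} onto the past gives $\hat s_\tau-\sum_{j<\tau}a_j\hat s_{\tau-1-j}=y_\tau$, and so
\begin{equation}
\hat s_\tau=\sum_{i=0}^\tau\frac{h_{\tau-i}}{h_0}\,y_i .
\end{equation}
Define $y_i'$ in the same way from the $a_j'$. Each $y'_i$ is a linear readout of the diagonal network whose eigenvalues are the $N$ atoms of $\beta'$. Substitute $y_i'$ for $y_i$ in the forecasts. Since $k\le S\le1/k$, we have $h_0^2=\exp\int\log S\,dm\ge k$ and $|h/h_0|^2\le k^{-2}$. Parseval's identity then gives
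\begin{equation}
PC_\infty-PC_N\le k^{-2}\sum_i\big\langle(y_i-y_i')^2\big\rangle\le k^{-3}\sum_j(j+1)e_j^2 .
\end{equation}
Finally, $PC_\infty\ge\langle y_0^2\rangle\ge k\,a_0^2$. Together with Eq.~\ref{eq:quad}, this bounds the loss by $C_\rho Ne^{-2\gamma N}$.

\end{document}
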